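# From one reweighting step to reweighted least trimmed squares: sharp bias constants for small contamination of the normal model

Claude

*Autonomous unpublished manuscript*

**Abstract**

The reweighted least trimmed squares (RLTS) estimator is an alternative to one-step reweighted least squares that removes the first-order dependence on the initial fit. Repeating the reweighting step is another way to weaken this dependence. We ask how much bias these two remedies add. We consider linear regression with normal errors, Gervini–Yohai adaptive trimming, a vanishing fraction of outliers, and a sufficiently stable initial fit, such as least trimmed squares or a biweight S-estimator. The maximum bias of RLTS is then asymptotically twice that of one step. If the number of outliers diverges, $k$ steps incur the fraction $\cos^{k+1}\{\pi/(2k+2)\}$ of the RLTS bias in models with two or more slopes. With one slope the fraction is $\alpha_k$, where $\alpha_0=0$ and $\alpha_{k+1}=(1+\alpha_k^2)/2$. Identical outliers yield only $1/2$ for every $k$, so point contamination is not least favourable for $k\ge2$. A single outlier can shift RLTS by asymptotically $\sqrt{\log n}$ standard errors.

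*Keywords:* adaptive trimming, least trimmed squares, maximum bias, one-step estimators

*JEL codes:* C13, C21

# 1. Introduction

High breakdown-point regression estimators such as the least median of squares (LMS), the least trimmed squares (LTS; Rousseeuw, 1984), and S-estimators (Rousseeuw and Yohai, 1984) are inefficient for normal data. They are therefore usually followed by a reweighting step, which discards observations with large residuals and applies least squares (LS) to the rest. With the adaptive cut-off of Gervini and Yohai (2002), this gives the robust and efficient weighted least squares (REWLS) estimator, which is fully efficient under normality. In general, however, a one-step estimator depends on its starting point even asymptotically (He and Portnoy, 1992; Welsh and Ronchetti, 2002).

Two remedies are available. Čížek (2010) proposed the reweighted least trimmed squares (RLTS), which takes from the first stage only the number of discarded observations and then computes LTS. Alternatively, the step can be repeated; for fixed cut-offs, see Johansen and Nielsen (2013) and Jiao (2026).

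RLTS and any fixed number of REWLS steps preserve the asymptotic breakdown point of the initial fit. To distinguish between them, one needs the maximum bias. This is well understood for estimators that minimize a fixed robust criterion of the residuals (Martin et al., 1989; Berrendero and Zamar, 2001; Berrendero et al., 2007). Rousseeuw and Croux (1994) derived it for $k$-step M-estimators of univariate location and scale. The evidence on adaptive reweighting in regression is mainly numerical and concerns point contamination. Gervini and Yohai (2002) found that REWLS hardly increases the bias of LMS, Čížek (2010) found generally smaller maximum mean squared errors for RLTS than for REWLS, and Maronna and Yohai (2015) compared REWLS with other efficient methods.

In this paper, we ask what it costs in bias to forget the initial fit, either at once or step by step. We answer this for normal errors, $m=o(n)$ arbitrary outliers, and initial estimators whose bias is of smaller order than that of the second stage; LTS and biweight S-estimators qualify. The maximum bias of RLTS is asymptotically

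$$\Delta_n=\sqrt{\frac{2m}{n}\log\frac{n}{m+\sqrt n}}, \tag{1}$$

and that of REWLS is $\Delta_n/2$. Our main result describes the passage from $1/2$ to $1$. For $m\to\infty$, we find the exact constant after every fixed number $k$ of steps. It follows one formula in simple regression and another in all models with at least two slopes. For $k\ge2$, attaining it requires several groups of outliers that act at different steps.

The lower bound for RLTS uses the extreme leverage points of Martin et al. (1989). The two sequences of constants are known from other problems. One solves Moser's (1956) optimal stopping problem. The other describes how a vector is turned by successive projections, as in a stack of polarizers or in repeated quantum measurements (Aharonov and Vardi, 1980). To our knowledge, neither has been connected with the bias of regression estimators.

Section 2 recalls REWLS and RLTS, and Section 3 defines repeated reweighting and the maximum bias. Section 4 treats the initial estimators and the trimming rule. The main results are in Section 5, and the least favourable contamination is described in Section 6. All proofs are in the appendices.

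# 2. Adaptive trimming and reweighted least trimmed squares

Consider the model

$$y_i=x_i^\top\beta^0+\varepsilon_i,\qquad i=1,\ldots,n,$$

where the first element of $x_i\in\mathbb R^p$ equals one, so that there are $p-1$ slopes. Let $r_i(\beta)=y_i-x_i^\top\beta$, and let $\bar F(t)=2\{1-\Phi(t)\}$ be the two-sided normal tail.

For a fit $\beta$, define the scale estimate $\hat\sigma(\beta)=\operatorname{med}_i|r_i(\beta)|/\Phi^{-1}(3/4)$ and the count $N(\beta,t)=\#\{i:|r_i(\beta)|>t\}$. Given a constant $c>0$, typically $c=2.5$, the adaptive trimming rule is

$$d(\beta)=\sup_{t\ge c}\left\{\frac{N(\beta,\hat\sigma(\beta)t)}{n}-\bar F(t)\right\}_+,\qquad h(\beta)=\big\lfloor n\max\{1-d(\beta),1/2\}\big\rfloor. \tag{2}$$

Let $S(\beta)$ consist of the $h(\beta)$ observations with the smallest $|r_i(\beta)|$. Observations at the boundary value may be selected arbitrarily or left out, which covers the strict inequality used by Gervini and Yohai (2002).

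Given an initial estimator $\hat\beta_n^0$, REWLS is LS applied to $S(\hat\beta_n^0)$. RLTS is

$$\hat\beta_n^{(RLTS)}=\arg\min_{\beta\in\mathbb R^p}L(\beta),\qquad L(\beta)=\sum_{i=1}^{h(\hat\beta_n^0)}r_{[i]}^2(\beta), \tag{3}$$

where $r^2_{[i]}(\beta)$ is the $i$th smallest squared residual. The results below hold for any choice among multiple minimizers.

# 3. Repeated reweighting and the maximum bias

The output of REWLS can serve as a new initial estimator. Starting from $\hat\beta_n^{(0)}=\hat\beta_n^0$, we define the $k$-step estimator by

$$\hat\beta_n^{(k)}=\arg\min_{\beta\in\mathbb R^p}\sum_{i\in S(\hat\beta_n^{(k-1)})}r_i^2(\beta),\qquad k=1,2,\ldots \tag{4}$$

Thus $\hat\beta_n^{(1)}$ is REWLS, and the scale and the trimming are recomputed at each step.

Let $\mathcal Z_m$ be the set of samples obtained from the original one by replacing at most $m$ observations by arbitrary values, with the intercept variable kept equal to one. Write $\Sigma=\mathrm E(x_ix_i^\top)$ and $\sigma^2=\operatorname{var}\varepsilon_i$. The finite-sample maximum bias of an estimator $T$ is

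$$B_n(T,m)=\sup_{\tilde Z\in\mathcal Z_m}\big\|\Sigma^{1/2}\{T(\tilde Z)-\beta^0\}\big\|/\sigma. \tag{5}$$

It is a function of the original sample, and probabilities involving it are outer probabilities where necessary. We write $B_n^\circ(T,m)$ for the supremum restricted to point contamination, in which all replacing observations are identical. Finally, put

$$q_n=\sqrt{2\log\{n/(m+\sqrt n)\}},\qquad\text{so that}\qquad \Delta_n=q_n\sqrt{m/n}.$$

**Assumption A**

**A1** The pairs $(x_i,\varepsilon_i)$ are independent and identically distributed, $p\ge2$ is fixed, $\Sigma$ is finite and nonsingular, and $\varepsilon_i\sim N(0,\sigma^2)$ is independent of $x_i$.

**A2** The number of outliers $m=m_n$ satisfies $m\ge1$ and $m/n\to0$.

**A3** The initial estimator satisfies $B_n(\hat\beta_n^0,m)=o_p(\Delta_n)$.

Assumption A1 requires neither symmetry nor continuity of the regressors. Assumption A2 implies $q_n\to\infty$ and $\Delta_n\to0$. Assumption A3 ensures that we measure the bias created by the second stage.

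# 4. Fundamental properties

We first verify Assumption A3 for the usual initial estimators. An S-estimator minimizes the scale $s$ that solves $n^{-1}\sum_i\rho(r_i(\beta)/s)=\rho_0$, where $\rho_0\in(0,1)$. We call it regular if $\rho$ is even, nondecreasing on $[0,\infty)$, and absolutely continuous, with $\rho(0)=0$, $\sup\rho=1$, and a derivative of bounded variation. The biweight S-estimator is regular.

**Theorem 1.** *Let Assumptions A1 and A2 hold. Then $B_n(\hat\beta_n^0,m)=O_p(\sqrt{m/n})$, and hence Assumption A3 holds, if $\hat\beta_n^0$ is LTS with a deterministic trimming constant $h_n$ such that $h_n/n\to\lambda\in[1/2,1)$, or a regular S-estimator. The same is true for LMS if $m\ge\sqrt n$.*

The square-root order is familiar from population results (Martin et al., 1989). We need the sample version because $m$ may stay bounded.

The rule (2) has no fixed cut-off, and outliers can manipulate it. The next theorem shows that it nevertheless treats them as a cut-off at $\sigma q_n$ would.

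**Theorem 2.** *Let Assumptions A1 and A2 hold and let $\ell(\beta)=n-h(\beta)$. Uniformly over $\tilde Z\in\mathcal Z_m$ and over $\beta$ with $\|\Sigma^{1/2}(\beta-\beta^0)\|\le2\sigma\Delta_n$,*

1. *$\ell(\beta)=O_p\{(m+\sqrt n)q_n^2\}=o_p(n)$;*
2. *simultaneously for all $\beta'\in\mathbb R^p$, the $\ell(\beta)+m+1$ largest values of $|r_i(\beta')|$ exceed $\{1-o_p(1)\}\sigma q_n$;*
3. *simultaneously for all $A\subset S(\beta)$ with $|A|\le m$,*
$$\sum_{i\in A}\{r_i^2(\beta)/\sigma^2-q_n^2\}_+=o_p(mq_n^2).$$

The term $\sqrt n$ appears in $q_n$ because the rule also reacts to sampling fluctuations in uncontaminated data.

# 5. Asymptotic maximum bias

## 5.1 Reweighted least trimmed squares

**Theorem 3.** *Let Assumption A hold. Then $B_n(\hat\beta_n^{(RLTS)},m)/\Delta_n\to1$ in probability. The same holds with $B_n^\circ$ in place of $B_n$.*

Within the class allowed by Assumption A3, the maximum bias of RLTS is thus first-order independent of the initial estimator. In particular, RLTS does not inherit the smaller bias of an initial LTS or regular S-estimator. It exceeds that bias by a factor that tends to infinity.

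For $m=1$, we have $\Delta_n\sim\sqrt{(\log n)/n}$. One outlier therefore destroys the $\sqrt n$ rate of RLTS, although these initial estimators retain it.

## 5.2 Repeated reweighting

Define

$$\alpha_0=0,\qquad \alpha_k=\frac{1+\alpha_{k-1}^2}{2},\qquad \gamma_k=\cos^{k+1}\left(\frac{\pi}{2k+2}\right).$$

**Theorem 4.** *Let Assumption A hold and let $k\ge1$ be fixed. Put $C_k=\alpha_k$ if $p=2$ and $C_k=\gamma_k$ if $p\ge3$. Then*

$$B_n(\hat\beta_n^{(k)},m)\le\{C_k+o_p(1)\}\Delta_n.$$

*If $k=1$ or $m\to\infty$, then $B_n(\hat\beta_n^{(k)},m)/\Delta_n\to C_k$, and consequently*

$$\frac{B_n(\hat\beta_n^{(k)},m)}{B_n(\hat\beta_n^{(RLTS)},m)}\to C_k$$

*in probability.*

Table 1: Limit of the maximum bias of $k$ reweighting steps relative to RLTS, for $m\to\infty$ and $m/n\to0$.

| Number of steps $k$ | 1 | 2 | 3 | 4 | 5 | 10 |
|---|---|---|---|---|---|---|
| One slope, $\alpha_k$ | 0.500 | 0.625 | 0.695 | 0.742 | 0.775 | 0.861 |
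| Two or more slopes, $\gamma_k$ | 0.500 | 0.650 | 0.729 | 0.778 | 0.812 | 0.894 |

The constants do not depend on $c$, on the distribution of the regressors, or on how fast $m$ grows. Both sequences increase strictly to one, with $1-\alpha_k\sim2/k$ and $1-\gamma_k\sim\pi^2/(8k)$. Every additional step thus increases the maximum bias, but any fixed number of steps remains less biased than RLTS.

For LTS and regular S-estimators as initial fits, the limits hold along every sequence with $m\to\infty$ and $m=o(n)$. By a diagonal argument, they also hold when $m=\lfloor\epsilon n\rfloor$, first $n\to\infty$, and then $\epsilon\to0$. In that form, $\Delta_n$ is replaced by $\sqrt{2\epsilon\log(1/\epsilon)}$.

## 5.3 Point contamination

The growth in Table 1 does not occur with identical outliers.

**Theorem 5.** *Let Assumption A hold. Then $B_n^\circ(\hat\beta_n^{(k)},m)/\Delta_n\to1/2$ in probability for every fixed $k\ge1$.*

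Theorems 3 and 5 rank REWLS above RLTS, which reverses the ranking in Čížek (2010, Table 2). There is no contradiction. That experiment uses $n\le100$, contamination of 5–20%, and bounded leverage. Our limits require $q_n$, which grows very slowly, to be large.

# 6. Least favourable contamination

Standardize the model so that $\beta^0=0$, $\sigma=1$, and $\Sigma=I$. Measure the parameter in units of $\Delta_n$ and the residuals in units of $q_n$. Appendix B shows that the regular observations then contribute approximately $\|b\|^2$, plus a constant, to the LS criterion.

We describe the outliers by a *scheme*. This is a finite list of masses $w_l>0$ with $\sum_lw_l\le1$, together with affine residual functions $Q_l(b)$ that do not depend on the intercept. The *path* of the scheme is given by $\bar b_0=0$ and

$$\bar b_j=\arg\min_b\Big\{\|b\|^2+\sum_lw_lQ_l^2(b)\,I\big(|Q_l(\bar b_{j-1})|\le1\big)\Big\}. \tag{6}$$

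For one step, the worst scheme has a single group, with $Q(b)=1-u$ for a slope coordinate $u$. It leads to $u=1/2$. More leverage does not help, because the group must look acceptable at the initial fit. RLTS imposes no such requirement and can fit outliers that the first stage rejected. This accounts for the factor two.

With one slope and $k$ steps, the worst scheme has $k$ groups. Each step brings the next group just inside the cut-off, while the groups admitted earlier remain in the sample and damp the later moves.

With two slopes, the outliers can do more. One group carries almost all the mass and has high leverage in the second slope, so its residual can change almost freely. Each of $k$ further groups has tiny mass and very high leverage. It is retained for exactly one step and dictates the direction of that step. The pair formed by the first slope and the residual of the main group is then successively projected onto $k$ lines through the origin. Spacing these lines at equal angles gives $\gamma_k$.

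# 7. Conclusion

For normal errors, a vanishing fraction of outliers, and an initial fit satisfying Assumption A3, RLTS has asymptotically twice the maximum bias of REWLS. When the number of outliers diverges, repeated reweighting approaches the bias of RLTS through the explicit constants of Theorem 4. Point contamination does not reveal this effect.

We have not determined the bias at a fixed contamination fraction or for non-normal errors. For $k\ge2$ and bounded $m\ge2$, our results place the constant only between $1/2$ and $C_k$.

# Appendix

After a reparametrization that keeps the intercept in the first coordinate, we assume $\beta^0=0$, $\sigma=1$, and $\Sigma=I$. We drop the index $n$ and write $\bar m=m+\sqrt n$. Thus $ne^{-q^2/2}=\bar m$ and $n\Delta^2=mq^2$.

The symbols $x_i$ and $\varepsilon_i$ refer to the original sample, whereas $\tilde x_i$, $r_i$, and $N$ refer to the contaminated one. The set of replaced indices is $O$, and its complement is $G$. The letter $K$ denotes constants, and $e_1,\ldots,e_p$ is the standard basis. All stochastic orders are uniform over $\mathcal Z_m$.

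We use three standard facts. In the first two, $\mathcal C$ is the Vapnik–Chervonenkis class of Boolean combinations of a fixed number of half-spaces in $(x,\varepsilon)$, and $z_i=(x_i,\varepsilon_i)$.

**(F1)** If $\mathrm Eg^2(z_1)<\infty$, then
$$\sup_{C\in\mathcal C}\Big|\sum_ig(z_i)I(z_i\in C)-n\mathrm E\{g(z_1)I(z_1\in C)\}\Big|=O_p(\sqrt n)$$
(van der Vaart and Wellner, 1996, Section 2.6 and Theorem 2.14.1).

**(F2)** With probability tending to one, all $C\in\mathcal C$ satisfy
$$|\#\{i:z_i\in C\}-nP(C)|\le K\{\sqrt{nP(C)\log n}+\log n\}$$
(Boucheron et al., 2005, Theorem 5.1).

**(F3)** If $\mathrm E|g(z_1)|<\infty$, then the sum of the $o_p(n)$ largest $|g(z_i)|$ is $o_p(n)$. This follows by truncation from the law of large numbers.

Almost surely, no pair $(\beta,t)$ satisfies $|\varepsilon_i-x_i^\top\beta|=t$ for more than $p+1$ indices. Otherwise, given the regressors, some $p+2$ errors would lie in one of finitely many proper subspaces.

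## A. Proofs of the fundamental properties

*Proof of Theorem 1:* In each case, there are a loss $\rho$ with values in $[0,1]$ and a scale $s=s(\tilde Z)$ such that

$$\sum_i\rho\{r_i(\hat\beta^0)/s\}\le\sum_i\rho\{r_i(0)/s\}+m. \tag{7}$$

For an S-estimator, let $s$ be the scale of the residuals $r_i(0)$. For LTS and LMS based on $h_n$ observations, let $s$ be the $h_n$th smallest $|r_i(0)|$. For LMS, take $\rho(u)=I(|u|>1)$; the term $m$ allows for ties. For LTS, take $\rho(u)=\min(u^2,1)$. The LTS criterion at any $\beta$ is at least $s^2[\sum_i\rho\{r_i(\beta)/s\}-(n-h_n)]$, with equality at $\beta=0$, and this gives (7).

Since $m=o(n)$, the scale $s$ converges uniformly to a positive constant. We may thus restrict it to a compact subset of $(0,\infty)$. Put

$$W(\beta,s)=\sum_{i=1}^n\big[\rho\{(\varepsilon_i-x_i^\top\beta)/s\}-\rho(\varepsilon_i/s)\big].$$

By (7), $W(\hat\beta^0,s)\le3m$.

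For $t>0$, the function $u\mapsto P(|\varepsilon_i-u|>t)$ is even, increases in $|u|$, and has second derivative $2t\phi(t)$ at zero, where $\phi=\Phi'$. The loss $\rho$ is a mixture of the indicators $I(|u|>t)$. Hence, for some $K_1,K_2>0$,

$$\mathrm EW(\beta,s)\ge K_1n\,\mathrm E\min\{(x_i^\top\beta)^2,1\}\ge K_2n\min(\|\beta\|^2,1).$$

By (F1), $W-\mathrm EW=O_p(\sqrt n)$ uniformly. Therefore $\|\hat\beta^0\|^2=O_p(\bar m/n)$, which proves consistency and the claim for LMS.

In the other two cases,

$$W(\beta,s)=-\frac{\beta^\top}{s}\int_0^1\sum_ix_i\,\rho'\{(\varepsilon_i-vx_i^\top\beta)/s\}\,dv.$$

The function $\rho'$ is a finite signed mixture of indicators of half-lines. Thus (F1) gives $|W-\mathrm EW|\le\|\beta\|O_p(\sqrt n)$ uniformly. It follows that $K_2n\|\hat\beta^0\|^2\le3m+\|\hat\beta^0\|O_p(\sqrt n)$, which is the claim. □

*Proof of Theorem 2:* The function $u\mapsto P(|\varepsilon_i-u|>t)$ is minimal at zero, and its second derivative is bounded uniformly in $t$. Hence

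$$0\le P(|\varepsilon_i-x_i^\top\beta|>t)-\bar F(t)\le K\|\beta\|^2. \tag{8}$$

By (F1), uniformly over all $\beta$ and $t$,

$$-O_p(\bar m)\le N(\beta,t)-n\bar F(t)\le O_p(\bar m)+Kn\|\beta\|^2. \tag{9}$$

1. Let $\|\beta\|\le2\Delta$. Applying (9) near the median gives $\hat\sigma=\hat\sigma(\beta)=1+O_p(n^{-1/2}+\Delta^2)$. Since $\sup_t|\bar F(\hat\sigma t)-\bar F(t)|\le K|\hat\sigma-1|$, a second application gives $nd(\beta)=O_p(\sqrt n+mq^2)$. This proves claim 1, and $\ell(\beta)=\lceil nd(\beta)\rceil$ with probability tending to one.

2. Fix $\delta\in(0,1)$. For large $n$, we have $n\bar F\{(1-\delta)q\}\ge\bar me^{\delta q^2/2}$, which is of larger order than $\bar mq^2$. Claim 2 follows from claim 1 and the lower bound in (9).

3. Fix $\delta\in(0,1/4]$, and put $t_0=(1+\delta)q$ and $\kappa=\delta/2$. It suffices to show that, with probability tending to one,

$$\sum_{i\in S(\beta)}\{r_i^2(\beta)-t_0^2\}_+\le12m. \tag{10}$$

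The sum in claim 3 is then at most $12m+3\delta mq^2$, and $\delta$ is arbitrary. By passing to subsequences, we may treat two cases separately.

Suppose first that $m\ge n^{1/2-\kappa}$. For $t\ge c\hat\sigma$, definition (2) shows that the number of retained absolute residuals above $t$ is at most $\{N(\beta,t)-\ell(\beta)\}_+\le n\bar F(t/\hat\sigma)$. As $\bar F(t)\le e^{-t^2/2}$, the sum in (10) is at most

$$n\int_{t_0}^\infty2te^{-t^2/(2\hat\sigma^2)}dt=2n\hat\sigma^2e^{-t_0^2/(2\hat\sigma^2)}\le3\bar m(\bar m/n)^\delta.$$

This is at most $6m$ if $m\ge\sqrt n$, and at most $12n^{1/2-\kappa}\le12m$ otherwise.

Suppose next that $m<n^{1/2-\kappa}$. Then $n\Delta^2\le n^{1/2-\kappa}\log n$ and $\hat\sigma=1+O_p(n^{-1/2})$. By (8) and (F2),

$$N(\beta,t_0)=O_p(n^{1/2-\kappa}\log n). \tag{11}$$

We show that more observations than this are trimmed. Fix an integer $J$ and define $t_j$ by $\bar F(t_j)=n^{-\kappa j/J}$, $j=1,\ldots,J$. By the central limit theorem, the variables

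$$V_j=\frac{\#\{i:|\varepsilon_i|>t_j\}-n\bar F(t_j)}{\sqrt{n\bar F(t_j)}}$$

are asymptotically standard normal. They are asymptotically independent because $\bar F(t_{j+1})/\bar F(t_j)\to0$. Thus some $V_j$ exceeds one with probability tending to $1-\Phi(1)^J$.

The two differences of the sets $\{|\varepsilon-x^\top\beta|>t_j\}$ and $\{|\varepsilon|>t_j\}$ have probability at most $K\Delta=O(n^{-1/4})$. Applying (F2) to them and using (8), we obtain

$$N(\beta,t_j)\ge\#\{i:|\varepsilon_i|>t_j\}-m-O_p(n^{3/8}\sqrt{\log n}).$$

Moreover, $n|\bar F(t_j/\hat\sigma)-\bar F(t_j)|=O_p\{\sqrt n\,\bar F(t_j)\log n\}$. All these error terms are of smaller order than $\sqrt{n\bar F(t_j)}\ge n^{1/2-\kappa/2}$, because $\kappa\le1/8$.

Now take $t=t_j/\hat\sigma$ in (2) for a $j$ with $V_j>1$. Since $J$ is arbitrary, $\ell(\beta)\ge n^{1/2-\kappa/2}/2$ with probability tending to one. By (11), no absolute residual above $t_0$ is retained, so the sum in (10) is zero. □

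## B. Proofs of the maximum bias results

**Lemma 6.** *Let Assumptions A1 and A2 hold. Consider $\|\beta\|\le1$, $t\ge q/2$, and index sets $A$ that differ from $\{i:|\varepsilon_i-x_i^\top\beta|\le t\}$ in at most $m+p+1$ elements. Uniformly over these,*

$$\sum_{i\in A}x_ix_i^\top=n\{I+o_p(1)\},\qquad \Big\|\sum_{i\in A}x_i\varepsilon_i\Big\|=o_p(n)(\Delta+\|\beta\|).$$

*Proof:* Apart from $m+p+1$ indices, $A$ omits only observations with $|\varepsilon_i|+\|x_i\|>q/2$. There are $o_p(n)$ of these, so (F3) gives the first claim.

For the second claim, put $j=m+p+1$ and $u=2\log(n/j)$. The sum of the $j$ largest $\varepsilon_i^2$ is at most $ju+\sum_i(\varepsilon_i^2-u)_+=O_p(mq^2)$. By the Cauchy–Schwarz inequality and (F3), any $j$ terms $x_i\varepsilon_i$ therefore sum to $o_p(q\sqrt{nm})=o_p(n\Delta)$.

By (F1), the sum over $\{i:|\varepsilon_i-x_i^\top\beta|\le t\}$ differs from its mean by $O_p(\sqrt n)=o_p(n\Delta)$. That mean equals $n\mathrm E[x_i\{\phi(t-x_i^\top\beta)-\phi(t+x_i^\top\beta)\}]$. Its norm is at most

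$$2n\|\beta\|\,\mathrm E\Big\{\|x_i\|^2\sup_{v\ge q/2-\|x_i\|}|\phi'(v)|\Big\}=o(n)\|\beta\|$$

by dominated convergence. □

*Proof of Theorem 3:* Write $h=h(\hat\beta^0)$ and $\hat\beta=\hat\beta^{(RLTS)}$. Let $S^*$ be a set of $h$ observations that attains $L(\hat\beta)$. Let $G'$ consist of the $h-|O|$ indices in $G$ with the smallest $|\varepsilon_i|$, and put $\Lambda=\sum_{G'}\varepsilon_i^2$.

By Theorem 2(2), all $i\in G\setminus G'$ have $|\varepsilon_i|\ge\{1-o_p(1)\}q$, and Lemma 6 applies to $G'$ with $\beta=0$. Hence

$$\sum_{i\in G'}r_i^2(\beta)=\Lambda+n\|\beta\|^2+o_p(n\Delta^2)\qquad\text{uniformly for }\|\beta\|\le\Delta. \tag{12}$$

*Upper bound.* The $h-|O|$ smallest terms of $L(\hat\beta^0)$ sum to at most the left-hand side of (12) at $\hat\beta^0$. By Theorem 2(3), the remaining terms sum to at most $\{1+o_p(1)\}mq^2$. With Assumption A3, this gives

$$L(\hat\beta)\le L(\hat\beta^0)\le\Lambda+\{1+o_p(1)\}n\Delta^2. \tag{13}$$

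The set $A=S^*\cap G$ omits $o_p(n)$ indices and satisfies $\sum_A\varepsilon_i^2\ge\Lambda$. Expanding $\sum_Ar_i^2(\hat\beta)$ and using (F3) and (13) first gives $\hat\beta=o_p(1)$. By Theorem 2(2), Lemma 6 then applies to $A$ with $\beta=\hat\beta$, so that

$$L(\hat\beta)\ge\sum_{i\in A}\varepsilon_i^2+\{1-o_p(1)\}n\|\hat\beta\|^2-o_p(n\Delta^2). \tag{14}$$

Together, (13) and (14) yield $\|\hat\beta\|\le\{1+o_p(1)\}\Delta$.

*Lower bound.* Fix $\delta\in(0,1)$ and put $\beta'=(1-\delta)\Delta e_2$. Replace the first $m$ observations by $\tilde x=e_1+n^2e_2$ and $\tilde y=\tilde x^\top\beta'$. These have zero residuals at $\beta'$, so (12) gives

$$L(\hat\beta)\le L(\beta')\le\Lambda+\{(1-\delta)^2+o_p(1)\}n\Delta^2.$$

If $S^*$ contained no outlier, then $\sum_A\varepsilon_i^2\ge\Lambda+\{1-o_p(1)\}mq^2$, and (14) would contradict the last display. With probability tending to one, $S^*$ thus contains an outlier. Its squared residual is at most $L(\hat\beta)=O_p(n)$. This forces $e_2^\top\hat\beta=(1-\delta)\Delta+O_p(n^{-3/2})$. As $\delta$ is arbitrary and the outliers are identical, both claims follow. □

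The next lemma provides the multipliers for the case of one slope.

**Lemma 7.** *Let $0=U_0<U_1<\cdots<U_J$ and $\tau_l=U_l-U_{l-1}$. Define $D_{J+1}=0$ and, for $l=J,\ldots,1$,*

$$D_l=\tau_l+\sqrt{\tau_l^2+D_{l+1}^2},\qquad \omega_l=2(D_l-D_{l+1})>0.$$

*Put $M_l=U_{l-1}+D_l$. Then*

1. *$M_1\ge\cdots\ge M_{J+1}=U_J$ and $\sum_l\omega_lU_l=D_1^2$;*
2. *$\sum_{j\ge l}\omega_j(\mu-U_j)_+\le(\mu-U_{l-1})_+^2$ for all $1\le l\le J$ and $\mu\in\mathbb R$;*
3. *$U_J\le\alpha_JD_1$, with equality if $D_{l+1}=\alpha_{J-l}D_l$ for all $l$.*

*Proof:* 1. We have $M_l=U_l+(\tau_l^2+D_{l+1}^2)^{1/2}\ge M_{l+1}$ and $D_l^2-2D_l\tau_l=D_{l+1}^2$. Define

$$H_l(\mu)=2D_l(\mu-U_{l-1})-D_l^2=(\mu-U_{l-1})^2-(\mu-M_l)^2.$$

Then $H_l(\mu)-H_{l+1}(\mu)=\omega_l(\mu-U_l)$ and $H_{J+1}=0$. Summing at $\mu=0$ gives $\sum_l\omega_lU_l=D_1^2$.

2. The claim is trivial for $\mu<U_l$. For $\mu\ge U_J$, the left-hand side is $H_l(\mu)\le(\mu-U_{l-1})^2$. For $U_j\le\mu<U_{j+1}$ with $l\le j<J$, it is

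$$H_l(\mu)-H_{j+1}(\mu)\le(\mu-U_{l-1})^2-(\mu-M_l)^2+(\mu-M_{j+1})^2.$$

The last two terms have a nonpositive sum because $\mu\le M_{j+1}\le M_l$.

3. With $v=D_{l+1}/D_l$,

$$\tau_l+\alpha_{J-l}D_{l+1}=D_l\{(1-v^2)/2+\alpha_{J-l}v\}\le\alpha_{J-l+1}D_l,$$

and equality holds at $v=\alpha_{J-l}$. Backward induction gives $\sum_{j\ge l}\tau_j\le\alpha_{J-l+1}D_l$. □

*Proof of Theorem 4:* There are events with probability tending to one on which all $o_p(1)$ factors in Assumption A3, Theorem 2, and Lemma 6 are bounded by a deterministic null sequence. We consider an arbitrary sequence of original samples in these events, with arbitrary contamination. The remaining argument is deterministic.

*Step 1: reduction.* Put $b_j=\hat\beta^{(j)}/\Delta$, so that $b_0=o(1)$, and let $O_j=O\cap S(\hat\beta^{(j-1)})$. For $i\in O$, define

$$\xi_i=\sqrt{m/n}\,\tilde x_i,\qquad R_i(b)=r_i(\Delta b)/q=R_i(0)-\xi_i^\top b.$$

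Suppose that $\|b_{j-1}\|\le2$; Step 2 verifies this inductively. Theorem 2 gives

$$R_i^2(b_{j-1})\ge1-o(1)\ \text{ for }i\in O\setminus O_j,\qquad \frac1m\sum_{i\in O_j}\{R_i^2(b_{j-1})-1\}_+=o(1). \tag{15}$$

Lemma 6 applies to $G\cap S(\hat\beta^{(j-1)})$. Dividing the normal equations of (4) by $n\Delta$, we obtain

$$b_j+\eta_j=\frac1m\sum_{i\in O_j}\xi_iR_i(b_j),\qquad \|\eta_j\|=o(1)(1+\|b_j\|). \tag{16}$$

Since $\xi_i^\top(b_j-b)=R_i(b)-R_i(b_j)$, it follows for every $b$ that

$$(b_j+\eta_j)^\top(b_j-b)=\frac1m\sum_{i\in O_j}\{R_i(b)-R_i(b_j)\}R_i(b_j). \tag{17}$$

*Step 2: the upper bound $\gamma_k$.* Let

$$P_j(b)=\frac1m\Big\{\sum_{i\in O_j}R_i^2(b)+|O\setminus O_j|\Big\},\qquad s_j=\sqrt{P_j(b_j)},\qquad s_0=1.$$

By (15),

$$P_j(b_{j-1})\le\frac1m\sum_{i\in O}\min\{R_i^2(b_{j-1}),1\}+o(1)\le s_{j-1}^2+o(1).$$

Take $b=b_{j-1}$ in (17). By the Cauchy–Schwarz inequality, the right-hand side is at most $s_j\sqrt{P_j(b_{j-1})}-s_j^2$. The plane vectors $v_j=(\|b_j\|,s_j)^\top$ therefore satisfy

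$$\|v_j\|^2\le v_j^\top v_{j-1}+o(1)(1+\|v_j\|^2).$$

By induction, $\|v_j\|\le1+o(1)$. This justifies Step 1 for all $j\le k$ and shows that $\eta_j=o(1)$.

Pass to a subsequence along which all $v_j$ converge, and keep the notation for the limits. They lie in the nonnegative quadrant, with $v_0=(0,1)^\top$ and $\|v_j\|^2\le v_j^\top v_{j-1}$. We may assume $v_k\ne0$, and then no $v_j$ vanishes.

Let $\theta_j$ be the angle between $v_{j-1}$ and $v_j$, and let $\theta_{k+1}$ be the angle between $v_k$ and $(1,0)^\top$. These $k+1$ angles lie in $[0,\pi/2]$ and sum to at least $\pi/2$. We have $\|v_j\|\le\|v_{j-1}\|\cos\theta_j$, and $\log\cos$ is concave and decreasing. Hence

$$\lim\|b_k\|\le\prod_{j=1}^{k+1}\cos\theta_j\le\gamma_k.$$

*Step 3: the upper bound $\alpha_k$ for $p=2$.* Write $\xi_i=(\sqrt{m/n},\zeta_i)^\top$. The first coordinate of (16) shows that the intercept of $b_j$ is $o(1)$. Pass to a subsequence along which the slopes of $b_0,\ldots,b_k$ converge to $u_0=0,u_1,\ldots,u_k$. By symmetry, we may assume $u_k>0$.

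Let $j_1<\cdots<j_J$ be the steps at which $u_j$ exceeds all its predecessors, and put $U_l=u_{j_l}$. Then $J\le k$, $u_k\le U_J$, and $u_{j_l-1}\le U_{l-1}$.

At a step $j=j_l$, the change of the slope is bounded away from zero, while $P_j(b_j)$ and $P_j(b_{j-1})$ are bounded. Subtracting the residuals at the two fits shows that $m^{-1}\sum_{O_j}\zeta_i^2=O(1)$. At these steps, the Cauchy–Schwarz inequality therefore allows us to replace the fits in (15) and (16) by their limits.

Outliers with $\zeta_i=0$ do not enter the slope equation and are omitted from now on. For the others, put $\mu_i=R_i(0)/\zeta_i$. We obtain

$$U_l=\frac1m\sum_{i\in O_{j_l}}\zeta_i^2(\mu_i-U_l)+o(1),\qquad \frac1m\sum_{i\in O_{j_l}}\{\zeta_i^2(\mu_i-U_{l-1})_+^2-1\}_+=o(1), \tag{18}$$

where the second relation uses $u_{j_l-1}\le U_{l-1}$.

For each $i\in\bigcup_lO_{j_l}$, let $l(i)$ be the first $l$ with $i\in O_{j_l}$. Multiply the first relation in (18) by $\omega_l$ from Lemma 7 and sum over $l$. Parts 1 and 2 of that lemma and the second relation in (18) give

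$$D_1^2\le\frac1m\sum_i\zeta_i^2\sum_{l\ge l(i)}\omega_l(\mu_i-U_l)_++o(1)\le\frac1m\sum_i\zeta_i^2(\mu_i-U_{l(i)-1})_+^2+o(1)\le1+o(1).$$

By part 3, $u_k\le U_J\le\alpha_J\le\alpha_k$.

*Step 4: realization of a scheme.* Take a scheme with $Q_l(b)=Q_l(0)-a_l^\top b$ and $a_l^\top e_1=0$. Suppose that its path (6) satisfies $|Q_l(\bar b_j)|\ne1$ for all $l$ and all $j<k$. For each $l$, replace $\lfloor w_lm\rfloor$ observations by

$$\tilde x=e_1+\sqrt{n/m}\,a_l,\qquad \tilde y=qQ_l(0).$$

Their functions $R_i$ converge to $Q_l$. Furthermore, $\lfloor w_lm\rfloor/m\to w_l$ if $m\to\infty$, or if the scheme has a single group of mass one.

In either case, assume that $b_{j-1}\to\bar b_{j-1}$. By (15), groups with $|Q_l(\bar b_{j-1})|<1$ are retained entirely, and only $o(m)$ members of the other groups are retained. The linear system (16) thus converges to the nonsingular normal equations of (6). By induction, $b_j\to\bar b_j$ for all $j\le k$.

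It remains to construct such schemes with $\|\bar b_k\|$ arbitrarily close to $C_k$.

*Step 5: a scheme approaching $\alpha_k$.* Put $D_0=1/\alpha_k$ and $D_{l+1}=\alpha_{k-l}D_l$ for $l=0,\ldots,k$. Then $D_1=1$ and $D_{k+1}=0$. For $l=1,\ldots,k$, define

$$\tau_l=\frac{D_l^2-D_{l+1}^2}{2D_l}=D_l\Big(1-\frac{D_l}{D_{l-1}}\Big),\qquad U_l=\sum_{j\le l}\tau_j.$$

This is the equality case of Lemma 7, so $U_k=\alpha_k$. With $u=e_2^\top b$, take

$$Q_l(b)=(M_l-u)/D_l,\qquad w_l=D_0\tau_l.$$

The masses sum to one. At $u=U_{j-1}$, we have $Q_l>1$ for $l>j$, and $0\le Q_l\le1$ for $l\le j$ because $M_l\ge U_k$. Step $j$ therefore retains exactly the groups $1,\ldots,j$.

Since $w_l/D_l^2=D_0(1/D_l-1/D_{l-1})$, the coefficient of $u^2$ in the criterion at step $j$ is $D_0/D_j$. If $U_{j-1}$ minimizes the previous criterion, adding group $j$ moves the minimizer by $(w_j/D_j)/(D_0/D_j)=\tau_j$. Hence $\bar b_j=U_je_2$.

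Multiplying all $Q_l(0)$ by $1-\delta$ scales the path and its residuals by $1-\delta$, provided that $\delta>0$ is small. All inequalities then become strict, and $\|\bar b_k\|=(1-\delta)\alpha_k$. For $k=1$, this scheme has a single group of mass one, which settles that case for all $m$ and $p$.

*Step 6: a scheme approaching $\gamma_k$ for $p\ge3$.* Fix $\delta\in(0,1)$, let $\nu>0$ be small, and put $\theta=\pi/(2k+2)$. For $j=0,\ldots,k$, define

$$\bar v_j=\begin{pmatrix}\bar u_j\\ \bar s_j\end{pmatrix}=(1-\delta)(\cos\theta-\nu)^j\begin{pmatrix}\sin j\theta\\ \cos j\theta\end{pmatrix},\qquad \bar b_j=\bar u_je_2+\nu(\bar s_0-\bar s_j)e_3.$$

We construct a scheme with this path. The main group has mass $w_0=1-\delta$ and

$$Q_0(b)=(\bar s_0-e_3^\top b/\nu)/\sqrt{w_0}.$$

Since $|Q_0(\bar b_j)|=\bar s_j/\sqrt{w_0}<1$, it is retained at every step. Let $g(b)=\|b\|^2+w_0Q_0^2(b)$ and

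$$\Gamma_{ji}=\nabla g(\bar b_j)^\top(\bar b_{j-1}-\bar b_i)=2\bar v_j^\top(\bar v_{j-1}-\bar v_i)+O(\nu^2).$$

For $i=j$, we have $\Gamma_{jj}=2(1-\delta)^2(\cos\theta-\nu)^{2j-1}\nu+O(\nu^2)$, which is positive and of order $\nu$. For $i\notin\{j-1,j\}$,

$$\lim_{\nu\to0}\Gamma_{ji}=2(1-\delta)^2\cos^{i+j}\theta\,\big[\cos^{j-i}\theta-\cos\{(j-i)\theta\}\big]>0.$$

Positivity holds for $i>j$ because $\cos^{j-i}\theta>1$. It holds for $i\le j-2$ because $\cos\{(l+1)\theta\}<\cos\theta\cos(l\theta)$ for $1\le l<k$.

For $j=1,\ldots,k$, add a group with

$$Q_j(b)=2\nabla g(\bar b_j)^\top(\bar b_{j-1}-b)/\Gamma_{jj},\qquad w_j=\Gamma_{jj}/8.$$

For small $\nu$, these masses sum to less than $\delta$. Moreover, $Q_j(\bar b_{j-1})=0$ and $Q_j(\bar b_j)=2$, while $Q_j(\bar b_i)\to\infty$ as $\nu\to0$ for all other $i$. Group $j$ is thus retained only at step $j$.

The criterion at step $j$ is the strictly convex function $g+w_jQ_j^2$. Its gradient at $\bar b_j$ is $(1-8w_j/\Gamma_{jj})\nabla g(\bar b_j)=0$. Hence $(\bar b_j)$ is the path of the scheme, and Step 4 applies. Since $\sin k\theta=\cos\theta$,

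$$\|\bar b_k\|\ge(1-\delta)(\cos\theta-\nu)^k\cos\theta.$$

This tends to $\gamma_k$ as first $\nu\to0$ and then $\delta\to0$. □

*Proof of Theorem 5:* We use the setting of the previous proof. The scheme with one group of mass one and $Q(b)=1-\delta-e_2^\top b$ has $\bar b_j=(1-\delta)e_2/2$ for all $j\ge1$. Step 4 gives the lower bound.

For the upper bound, identical outliers share one function $R_i=R$. Pass to a subsequence along which all $b_j$ and all $f_j=|O_j|/m$ converge. If every $b_j$ tends to zero, there is nothing to prove. Otherwise, let $j$ be the first index with a nonzero limit. Apply (17) at a step $l\ge j$ with $b=b_{j-1}=o(1)$. Since $(x-y)y\le x^2/4$, we get

$$\|b_l\|^2\le f_lR^2(b_{j-1})/4+o(1). \tag{19}$$

By (15), $f_jR^2(b_{j-1})\le f_j+o(1)$. Taking $l=j$ in (19) therefore shows that $f_j$ has a positive limit, and hence that $R^2(b_{j-1})\le1+o(1)$. Taking $l=k$ gives $\|b_k\|\le1/2+o(1)$. □

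# References

[1] Aharonov, Y. and Vardi, M. (1980). Meaning of an individual "Feynman path". *Physical Review D* **21**, 2235–2240.

[2] Berrendero, J. R., Mendes, B. V. M. and Tyler, D. E. (2007). On the maximum bias functions of MM-estimates and constrained M-estimates of regression. *The Annals of Statistics* **35**, 13–40.

[3] Berrendero, J. R. and Zamar, R. H. (2001). Maximum bias curves for robust regression with non-elliptical regressors. *The Annals of Statistics* **29**, 224–251.

[4] Boucheron, S., Bousquet, O. and Lugosi, G. (2005). Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics* **9**, 323–375.

[5] Čížek, P. (2010). Reweighted least trimmed squares: an alternative to one-step estimators. CentER Discussion Paper 2010–91, Tilburg University. Published in *TEST* **22** (2013), 514–533.

[6] Gervini, D. and Yohai, V. J. (2002). A class of robust and fully efficient regression estimators. *The Annals of Statistics* **30**, 583–616.

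[7] He, X. and Portnoy, S. (1992). Reweighted LS estimators converge at the same rate as the initial estimator. *The Annals of Statistics* **20**, 2161–2167.

[8] Jiao, X. (2026). A simple robust procedure in instrumental variables regression. arXiv:2607.26960.

[9] Johansen, S. and Nielsen, B. (2013). Outlier detection in regression using an iterated one-step approximation to the Huber-skip estimator. *Econometrics* **1**, 53–70.

[10] Maronna, R. A. and Yohai, V. J. (2015). High finite-sample efficiency and robustness based on distance-constrained maximum likelihood. *Computational Statistics and Data Analysis* **83**, 262–274.

[11] Martin, R. D., Yohai, V. J. and Zamar, R. H. (1989). Min-max bias robust regression. *The Annals of Statistics* **17**, 1608–1630.

[12] Moser, L. (1956). On a problem of Cayley. *Scripta Mathematica* **22**, 289–292.

[13] Rousseeuw, P. J. (1984). Least median of squares regression. *Journal of the American Statistical Association* **79**, 871–880.

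[14] Rousseeuw, P. J. and Croux, C. (1994). The bias of k-step M-estimators. *Statistics and Probability Letters* **20**, 411–420.

[15] Rousseeuw, P. J. and Yohai, V. J. (1984). Robust regression by means of S-estimators. In *Robust and Nonlinear Time Series Analysis*, J. Franke, W. Härdle and R. D. Martin (eds.). New York: Springer, pp. 256–272.

[16] van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. New York: Springer.

[17] Welsh, A. H. and Ronchetti, E. (2002). A journey in single steps: robust one-step M-estimation in linear regression. *Journal of Statistical Planning and Inference* **103**, 287–310.
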